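\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\Pl}{\mathcal{P}^{\ell}(\cH)}
\newcommand{\Psh}{\mathcal{P}^{\mathrm{sh}}(\cH)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{center}
{\Large Monotone Transport onto the Hilbert Cube:\\[1mm] Regularity and a Full Glivenko--Cantelli Theorem}
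\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The transport-based distribution function $F$ of a law $\rP$ on an infinite-dimensional separable Hilbert space $\cH$ is the gradient of a convex function that sends $\rP$ to a bounded reference measure. Gonz\'alez-Sanz, Hallin and Sen asked whether its empirical version can be shown to converge uniformly over all of $\cH$. We give a positive answer for the uniform reference on a Hilbert cube. If $\rP$ satisfies a translation inequality along a total set of directions, as non-degenerate Gaussian measures and their convolutions do, then $F$ is uniformly continuous. If, in addition, $\rP$ has all moments and the sides of the cube decrease fast enough relative to them, then the empirical maps built on product grids that include the vertices converge to $F$ almost surely, in norm, uniformly on $\cH$. We also prove two obstructions. For a strictly convex reference support, such as the unit ball, the subdifferential of a finite maximum of affine functions is never uniformly close to $F$. For any reference with bounded convex support that vanishes on hyperplanes, no estimator is uniformly consistent over our class without a tail condition; for a cube, no fixed number of moments is enough.
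\end{abstract}

\section{Introduction}

\subsection{Glivenko and Cantelli}

The distribution function of a continuous law on the line is the increasing map that sends it to the uniform law. By the Glivenko--Cantelli theorem, a sample recovers this map uniformly over the whole line.

Both facts have counterparts in $\R^d$. Following \citet{CGHH} and \citet{HBCM}, one fixes a reference measure $\rQ$ and defines the distribution function of $\rP$ as the gradient $F=\nabla\psi$ of a convex function with $F\#\rP=\rQ$. Its empirical version is the subdifferential $\partial\psi_n$ of a potential for the optimal assignment of the sample to a grid. The \emph{full Glivenko--Cantelli property} is
\begin{equation}\label{eq:GC}
\sup_{x}\ \sup_{y\in\partial\psi_n(x)}\|y-F(x)\|\longrightarrow0\qquad\text{a.s.},
\end{equation}
where $x$ ranges over the entire space. Euclidean results of this kind are due to \citet{HBCM}, \citet{BGH}, \citet{GS} and \citet{Segers}. They need no moments. They rest on strict convexity of the reference support, which controls both maps at infinity, and on continuity of $F$, which comes from the theory of \citet{Caf92}; see also \citet{Figalli}.

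\subsection{The question in Hilbert spaces}

Let $\cH$ be an infinite-dimensional separable Hilbert space. \citet{GHS} proved that $F$ exists and is a.s.\ unique when $\rQ$ is boundedly supported and $\rP$ vanishes on Lipschitz hypersurfaces. They proposed two references, one on a Hilbert cube and one on the unit ball. Their stability theorem gives convergence on compact sets interior both to $\supp(\rP)$ and to the differentiability set of $\psi$. In remark~(e) of their Section~3.1, they raise the problem of obtaining \eqref{eq:GC} on all of $\cH$, and observe that the regularity theory needed for it is missing.

The gap is wider than in $\R^d$. Compact subsets of $\cH$ are nowhere dense, and an a.s.\ differentiability theorem does not provide a single interior point of the differentiability set. Later work has concentrated on integrated errors. \citet{BGI} prove mean-square consistency of projected empirical ranks, with rates when Lipschitz and strong monotonicity bounds are assumed. \citet{PI} study minimax rates under assumed smoothness of the map. To our knowledge, no theorem of the form \eqref{eq:GC} was available in infinite dimension.

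\subsection{Uniform consistency on the whole space}

Let $\rQ$ be uniform on the cube $\{y:|\ip{y}{e_i}|\le\lambda_i\text{ for all }i\}$, discretized by product grids that include the vertices of its finite-dimensional sections. Our main result, Theorem~\ref{thm:GC}, concerns fully supported laws $\rP$ whose moments are related to $(\lambda_i)$ by condition \eqref{eq:M} below. For these laws,
\begin{center}
\emph{\eqref{eq:GC} holds on all of $\cH$ if and only if $F$ is uniformly continuous.}
\end{center}
Theorem~\ref{thm:reg} supplies the uniform continuity. It assumes that
\begin{equation}\label{eq:shift}
\rP(A+sh)\,\rP(A-sh)\ge c\,\rP(A)^2\qquad\text{for all Borel sets $A$ and all $|s|\le1$}
\end{equation}
holds for a set of directions $h$ with dense span. The constant $c>0$ may depend on $h$ in any way. This covers all non-degenerate Gaussian laws, arbitrary signals observed with independent noise of that kind, series with independent Laplace or logistic scores, and laws of diffusions with smooth bounded drift and additive noise. For instance, the single cube $\lambda_i=i^{-2}$ gives \eqref{eq:GC} for every non-degenerate Gaussian law, whatever its mean and covariance.

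The Euclidean argument at infinity is replaced by an argument on the cube. We show by chaining that the conjugates $\psi_n^*$ converge uniformly on the closed cube, including its faces. The product structure then lets us exchange the high-order coordinates of $F(x)$ and of its estimate. This cancels every term containing $x$, however large $x$ may be. The chaining step follows \citet{GRR} and \citet{Hajlasz}.

The closest precedent for Theorem~\ref{thm:reg} is the directional, dimension-free Hessian bound of \citet{GwA} for a source $e^{-V}$ with $V$ semiconcave and a compactly supported log-concave target. For Gaussian $\rP$, that bound could replace our Lemma~\ref{lem:three}. Other dimension-free estimates are in \citet{Caf00}, \citet{GoSy} and \citet{GwB}. Condition \eqref{eq:shift} permits discontinuous densities, and we treat it by a three-point maximum principle. The function we maximize is a penalized form of the concavity function of \citet{Korevaar}. It expresses the modulus of smoothness used by \citet{GoSy}. Three-point principles for the Monge--Amp\`ere equation appear in \citet{Caf00} and \citet{HLT}.

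\subsection{Two obstructions}

Theorem~\ref{thm:no} shows that two features of the Euclidean theory cannot be kept. First, strict convexity of the reference support \emph{prevents} \eqref{eq:GC} for grid-based potentials. For the unit ball, the error is at least $1$ for every $\rP$, every grid and every sample size. Of the two references of \citet{GHS}, only the cube can therefore give \eqref{eq:GC}.

Second, tails must be restricted. For every reference with bounded convex support that vanishes on hyperplanes, and every sequence of estimators, there is a Gaussian location mixture for which the uniform error stays above a fixed positive constant. For a cube, the mixture can have any prescribed finite number of moments. By contrast, Theorem~\ref{thm:GC} covers every law of our class that has all moments, once the cube is thin enough.

We do not obtain a rate in \eqref{eq:GC}, and we do not claim that \eqref{eq:M} is necessary for an individual law.

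\section{Regularity of monotone maps onto bounded references}

\subsection{Preliminaries: definitions and notation}

\subsubsection{Monotone maps}

Fix an orthonormal basis $(e_i)_{i\ge1}$ of $\cH$, and let $\pi_k$ be the orthogonal projection onto $\cH_k\coloneqq\operatorname{span}(e_1,\dots,e_k)$. Throughout, the reference $\rQ$ has a \emph{bounded convex} support $C$. The subdifferential and the conjugate of a convex function $\psi$ are written $\partial\psi$ and $\psi^*$.

\begin{Definition}
Let $\nu$ be a probability measure on $C$. A \emph{monotone map} from $\rP$ to $\nu$ is a Borel map $F:\cH\to C$ such that $F\#\rP=\nu$ and, for some convex $\psi:\cH\to\R$, $F(x)\in\partial\psi(x)$ for every $x$. When $\nu=\rQ$, we call $F$ a \emph{distribution function} of $\rP$.
\end{Definition}

The potential $\psi$ is Lipschitz, since $C$ is bounded. Let $\Pl$ be the class of laws vanishing on all Lipschitz hypersurfaces, that is, on all sets $\{z+\tau(z)v:z\perp v\}$ with $v\neq0$ and $\tau$ Lipschitz. We use two results of \citet[Theorem~2.3 and Lemma~3.4]{GHS}, valid for $\rP\in\Pl$.
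\begin{itemize}
\item[(F1)] A monotone map from $\rP$ to $\nu$ exists and is $\rP$-a.s.\ unique.
\item[(F2)] If $\nu_n\to\nu$ weakly on $C$, with monotone maps $F_n$ and $F$, then $(\mathrm{Id},F_n)\#\rP\to(\mathrm{Id},F)\#\rP$ weakly.
\end{itemize}
Their potential is Lipschitz with subgradients in $C$; taking the subgradient of least norm gives a map defined everywhere, as in (F1).

For a monotone map $F$, the inequality $\ip{F(x+tw)-F(x')}{x+tw-x'}\ge0$ gives
\begin{equation}\label{eq:ray}
\ip{F(x+tw)}{w}\ge\ip{F(x')}{w}-\frac{\diam(C)\,\|x-x'\|}{t},\qquad t>0.
\end{equation}
Note also that the closure of $F(\cH)$ contains $\supp(\nu)$. Finally, recall that couplings of weakly convergent marginals form a tight sequence, and that every point in the support of a weak limit is a limit of points in the supports.

\subsubsection{Shift-regular measures}

\begin{Definition}
A vector $h\in\cH$ is \emph{admissible} for $\rP$, with constant $c\in(0,1]$, if \eqref{eq:shift} holds. The law $\rP$ is \emph{shift-regular}, written $\rP\in\Psh$, if its admissible vectors span a dense subspace of $\cH$.
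\end{Definition}

\begin{Lemma}\label{lem:shift}
\begin{enumerate}
\item[(i)] A vector $h$ is admissible with constant $c$ if and only if the measures $\rP(\cdot+sh)$, $|s|\le1$, have $\rP$-densities $r_s$ with $r_sr_{-s}\ge c$ a.s. In that case, for Borel $f\ge0$ and $|s|\le1$,
\begin{equation}\label{eq:func}
\int f(x+sh)\,d\rP(x)\int f(x-sh)\,d\rP(x)\ge c\Big(\int f\,d\rP\Big)^2.
\end{equation}
\item[(ii)] If $h$ is admissible for $\rP$, it is admissible for $\rP*\mu$ for every probability measure $\mu$. It is also admissible for any probability measure $e^{-U}\rP$ such that $U(x+sh)+U(x-sh)-2U(x)$ is a.s.\ bounded above by a constant independent of $|s|\le1$.
\item[(iii)] Every $\rP\in\Psh$ has support $\cH$ and belongs to $\Pl$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Let $h$ be admissible. If $\rP(A+sh)>0$, then \eqref{eq:shift} applied to $A+sh$ gives $\rP(A)>0$, so $r_s$ exists. For positive rationals $a,b$ with $ab<c$, inequality \eqref{eq:shift} forces $\{r_s\le a,\ r_{-s}\le b\}$ to be null. Hence $r_sr_{-s}\ge c$. Conversely, $\int f(x-sh)\,d\rP=\int fr_s\,d\rP$, so this bound and the Cauchy--Schwarz inequality give \eqref{eq:func}, and thus \eqref{eq:shift}.

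(ii) For the convolution, apply \eqref{eq:func} to $f(x)=\mu(A-x)$. For the reweighting, the new densities are $r_s(x)e^{U(x)-U(x+sh)}$.

(iii) Let $D$ be the span of the admissible vectors. By iteration of \eqref{eq:shift}, $\rP(A)>0$ implies $\rP(A+w)>0$ for all $w\in D$. The support is thus invariant under the dense subspace $D$, and equals $\cH$. Let $S=\{z+\tau(z)v:z\perp v\}$ be a Lipschitz hypersurface. Choose $w=w_0+av\in D$ with $w_0\perp v$ and $|a|>\operatorname{Lip}(\tau)\|w_0\|$. The sets $S+tw$, $t\in\R$, are pairwise disjoint, so they cannot all have positive mass. Hence $\rP(S)=0$.
\end{proof}

The following laws are therefore shift-regular.
\begin{itemize}
\item[(a)] Non-degenerate Gaussian laws. For $h$ in the Cameron--Martin space, $r_sr_{-s}=\exp(-s^2|h|_{\rm CM}^2)$; see \citet{Bogachev}. Their convolutions with arbitrary laws are included, as are their reweightings by $e^{-U}$ with $U$ the sum of a bounded and a Lipschitz function.
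\item[(b)] Laws of a.s.\ convergent series $\sum_i\sigma_i\xi_if_i$, where $(f_i)$ is any orthonormal basis, $\sigma_i>0$, and the $\xi_i$ are independent with Lipschitz log-densities on $\R$. Each $f_i$ is admissible. This includes Laplace, logistic and Student scores.
\item[(c)] The law in $L^2[0,1]$ of the solution of $dX_t=b(X_t)\,dt+dW_t$, $X_0=0$, with $b\in C_b^2(\R)$. By the Girsanov and It\^o formulas, its log-density with respect to Wiener measure is $\int_0^{x(1)}b(u)\,du-\frac12\int_0^1(b^2+b')(x(t))\,dt$. A Cameron--Martin shift $h$ changes this by at most a constant times $\|h\|_\infty$.
\end{itemize}

\subsection{Uniform continuity of distribution functions}

\subsubsection{The regularity result}

Call $\rQ$ \emph{log-concave} if each $\pi_k\#\rQ$ is log-concave. No moments are needed in this section.

\begin{Theorem}\label{thm:reg}
Let $\rP\in\Psh$, and let $\rQ$ be log-concave with bounded convex support $C$.
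\begin{enumerate}
\item[(i)] The law $\rP$ has a distribution function $F=\nabla\psi$ such that $\partial\psi(x)$ is a singleton for every $x\in\cH$. If $h$ is admissible with constant $c$, $0<\beta<\sqrt c$, and $R\coloneqq1+\sup_{y\in C}\|y\|$, then
\begin{equation}\label{eq:modulus}
|\ip{F(x)-F(x')}{h}|\le4R\|h\|s^\beta+\frac{2R\|x-x'\|}{s},\qquad x,x'\in\cH,\quad 0<s\le\tfrac12 .
\end{equation}
\item[(ii)] If $C$ is compact, then $F$ is uniformly continuous on $\cH$ for the norm topology.
\end{enumerate}
\end{Theorem}

In particular, the set on whose compact subsets \citet[Theorem~3.1]{GHS} prove stability is the whole space for such $\rP$ and $\rQ$.

\subsubsection{A finite-dimensional lemma}

We use the following form of Caffarelli's theorem \citep{ADM,CF}. Let $f$ be a smooth positive probability density on $\R^d$. Let $B$ be the open ball of radius $R$ centered at $0$, and let $e^{-W}\mathbf 1_B$ be a probability density with $W$ smooth on $\R^d$. Then the gradient of a convex function that sends the first density to the second is a smooth diffeomorphism $\nabla\psi:\R^d\to B$, and
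\begin{equation}\label{eq:MA}
\log\det D^2\psi=\log f+W(\nabla\psi).
\end{equation}

\begin{Lemma}\label{lem:three}
In this setting, suppose that $W$ is convex and that $f(x+sh)f(x-sh)\ge cf(x)^2$ for all $x$ and $|s|\le1$, where $0<c\le1$. If $0<\beta<\sqrt c$, then for all $x\in\R^d$ and $s,t\in[0,1]$,
\[
E(x,s,t)\coloneqq(1-t)\psi(x)+t\psi(x+sh)-\psi(x+tsh)\le2R\|h\|\,t(1-t)\,s^{1+\beta}.
\]
\end{Lemma}

\begin{proof}
We may assume $h\neq0$. Write $y=x+sh$ and $m=x+tsh$. We first check that
\begin{equation}\label{eq:approx}
(1-t)\log f(x)+t\log f(y)-\log f(m)\ge\log c .
\end{equation}
This is the usual passage from approximate midpoint convexity to approximate convexity \citep{NN}. Let $u$ be the function $t\mapsto\log f(x+tsh)$ minus its affine interpolant at $0$ and $1$, and let $t_0$ maximize $u$ on $[0,1]$. Apply the hypothesis to the largest subinterval centered at $t_0$. Since $u$ vanishes at one of its endpoints, $u(t_0)\le\frac12u(t_0)-\frac12\log c$. This is \eqref{eq:approx}.

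Put $\sigma(s)=2R\|h\|s^{1+\beta}$ and $Z(x,s,t)=E(x,s,t)-t(1-t)\sigma(s)$. Suppose that $Z$ is positive somewhere. By convexity,
\begin{equation}\label{eq:Ebound}
E(x,s,t)\le t(1-t)\ip{\nabla\psi(y)-\nabla\psi(x)}{sh}\le2R\|h\|\,t(1-t)s,
\end{equation}
so $Z\le0$ whenever $s$ or $t$ belongs to $\{0,1\}$.

The behavior at infinity is treated as in \citet{Caf00}. If $\|x_n\|\to\infty$, $x_n/\|x_n\|\to v$ and $\nabla\psi(x_n)\to p$, monotonicity gives $\ip{p-p'}{v}\ge0$ for all $p'\in B$, so $p=Rv$. Thus $\nabla\psi(x)-Rx/\|x\|\to0$ as $\|x\|\to\infty$. By the first inequality in \eqref{eq:Ebound}, $E\to0$ uniformly in $(s,t)$. Hence $Z$ attains its maximum at a point with $0<s,t<1$.

At this point, let $q=\nabla\psi(y)-\nabla\psi(x)$. Stationarity in $x$, and then in $s$, gives
\begin{equation}\label{eq:first}
\nabla\psi(m)=(1-t)\nabla\psi(x)+t\nabla\psi(y),\qquad\ip{q}{h}=\sigma'(s).
\end{equation}
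Let $A=(1-t)D^2\psi(x)+tD^2\psi(y)$ and $M=D^2\psi(m)$. The second derivative of $Z$ along $(x+\epsilon v,s,t+\epsilon\tau)$ is nonpositive, so
\[
\ip{Av}{v}-\ip{M(v+\tau sh)}{v+\tau sh}+2\tau\ip{q}{v}+2\tau^2\sigma(s)\le0
\]
for all $v\in\R^d$ and $\tau\in\R$. The choice $\tau=-\ip{q}{v}/\sigma(s)$ cancels the last two terms. It yields $A\preceq S^{\top}MS$, where
\[
S=I-\frac{s\,hq^{\top}}{\sigma(s)},\qquad\det S=1-\frac{s\sigma'(s)}{\sigma(s)}=-\beta .
\]
By concavity and monotonicity of $\log\det$,
\[
(1-t)\log\det D^2\psi(x)+t\log\det D^2\psi(y)-\log\det D^2\psi(m)\le2\log\beta<\log c .
\]
But the left-hand side is at least $\log c$, by \eqref{eq:MA}, \eqref{eq:approx}, the first identity in \eqref{eq:first}, and the convexity of $W$. This contradiction proves that $Z\le0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:reg}}

(i) Let $X\sim\rP$ and $Y\sim\rQ$, and let $\xi_k$ be an independent standard Gaussian vector in $\cH_k$. Let $\mu_k$ be the law of $\pi_kX+\xi_k/k$. Let $\nu_k$ be the law of $\pi_kY+\xi_k/k$ conditioned on the open ball of radius $R$. Since $\E\|\xi_k/k\|^2=1/k$, we have $\mu_k\to\rP$ and $\nu_k\to\rQ$ weakly.

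Convolution preserves log-concavity, so $\nu_k$ is a target as in Lemma~\ref{lem:three}. By \eqref{eq:func} applied to the Gaussian kernel, the density of $\mu_k$ satisfies the hypothesis of that lemma with $\pi_kh$ and $c$, for every $h$ admissible with constant $c$.

Let $\psi_k$ be the potential from $\mu_k$ to $\nu_k$, with $\psi_k(0)=0$, extended to $\cH$ by composition with $\pi_k$. These functions are convex and $R$-Lipschitz. By separability, a subsequence converges pointwise to a convex $R$-Lipschitz function $\psi$. We may assume that $(\mathrm{Id},\nabla\psi_k)\#\mu_k$ also converges weakly, to a coupling $\gamma$ of $\rP$ and $\rQ$. Passing to the limit in the subgradient inequality gives $\supp(\gamma)\subseteq\partial\psi$. Lemma~\ref{lem:three} with $t=1/2$ gives, in the limit,
\[
\psi(x+sh)+\psi(x-sh)-2\psi(x)\le R\|h\|(2s)^{1+\beta}\le4R\|h\|s^{1+\beta},\qquad0<s\le\tfrac12 .
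\]
For $y\in\partial\psi(x)$ and $y'\in\partial\psi(x')$, it follows that
\begin{align*}
s\ip{y-y'}{h}&\le\psi(x+sh)-\psi(x)+\psi(x'-sh)-\psi(x')\\
&\le4R\|h\|s^{1+\beta}+2R\|x-x'\| .
\end{align*}
Take $x=x'$ and let $s\to0$. Since the admissible vectors have dense span, the nonempty set $\partial\psi(x)$ is a singleton $\{F(x)\}$. The same inequality gives \eqref{eq:modulus}. As $F$ is bounded, it is norm-to-weak continuous, hence Borel, and $F\#\rP=\rQ$. By Lemma~\ref{lem:shift}(iii), $F(x)\in C$ for a dense set of points $x$. Since $C$ is weakly closed, $F(\cH)\subseteq C$.

(ii) Otherwise, by compactness, there are $x_n,x_n'$ with $\|x_n-x_n'\|\to0$, $F(x_n)\to y$ and $F(x_n')\to y'\neq y$. By \eqref{eq:modulus}, $y-y'$ is orthogonal to every admissible vector, which is impossible. \qed

\section{A full Glivenko--Cantelli theorem}

\subsection{Uniform consistency of empirical distribution functions}

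Let $\lambda_i>0$ with $\sum_i\lambda_i^2<\infty$. The \emph{cube measure} $\rQ$ is the law of $\sum_i\lambda_iV_ie_i$, with the $V_i$ independent and uniform on $[-1,1]$. It is log-concave, and its support $C$ is compact. Put
\[
C_k\coloneqq\pi_kC,\qquad\rho_k\coloneqq\Big(\sum_{i\ge k}\lambda_i^2\Big)^{1/2}.
\]

\begin{Definition}\label{def:grid}
Let $k_n\to\infty$, and let $m_{n,i}\ge2$, $i\le k_n$, be integers with $m_{n,i}\to\infty$ for each fixed $i$. Let $G_n\subset C_{k_n}$ be the product grid whose $i$th factor consists of $m_{n,i}$ equally spaced points of $[-\lambda_i,\lambda_i]$, both endpoints included. Let $\rU_n$ be uniform on $G_n$. An \emph{adapted discretization} of $\rQ$ is a sequence of finitely supported probability measures $\rQ_n$ on $C_{k_n}$ such that $\rQ_n\to\rQ$ weakly and $\rQ_n\ge\kappa\rU_n$ for a fixed $\kappa\in(0,1]$.
\end{Definition}

Let $X_1,X_2,\dots$ be i.i.d.\ with law $\rP$, and let $\rP_n$ be the empirical measure of the first $n$. An \emph{empirical potential} is a function
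\begin{equation}\label{eq:emp}
\psi_n(x)=\max_{u\in\supp(\rQ_n)}\{\ip{x}{u}-b_n(u)\}
\end{equation}
whose subdifferential contains the support of some coupling $\gamma_n$ of $\rP_n$ and $\rQ_n$. Every dual solution $b_n$ of the discrete transport problem provides one. Our moment condition is
\begin{equation}\label{eq:M}
\sup_{k\ge1}\ \rho_k^{\,a}\,\big(\E\|X_1\|^{bk}\big)^{1/(bk)}<\infty\qquad\text{for some $a>0$ and $b>1$ with $a+\frac1b<1$.}\tag{M}
\end{equation}

\begin{Theorem}\label{thm:GC}
Let $\rQ$ be a cube measure and $(\rQ_n)$ an adapted discretization. Let $\rP$ have support $\cH$ and satisfy \eqref{eq:M}, and let $F$ be a distribution function of $\rP$.
\begin{enumerate}
\item[(i)] If $F$ is uniformly continuous, then almost surely, for every choice of empirical potentials,
\begin{equation}\label{eq:main}
\sup_{x\in\cH}\ \sup_{y\in\partial\psi_n(x)}\|y-F(x)\|\longrightarrow0 .
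\end{equation}
\item[(ii)] Conversely, if \eqref{eq:main} holds along one sample path, then $F$ is uniformly continuous.
\end{enumerate}
In particular, \eqref{eq:main} holds a.s.\ for every $\rP\in\Psh$ satisfying \eqref{eq:M}, with $F$ given by Theorem~\ref{thm:reg}.
\end{Theorem}

We comment on the assumptions and on one consequence.
\begin{itemize}
\item[(a)] [Moments] If $\E\exp(\epsilon\|X_1\|^p)<\infty$ for some $\epsilon,p>0$, then $(\E\|X_1\|^q)^{1/q}=O(q^{1/p})$. Condition \eqref{eq:M} then holds whenever $\lambda_i=O(i^{-s})$ with $s>1/2+1/p$. Thus $s>1$ suffices for Gaussian laws, and $\lambda_i=2^{-i}$ suffices for all $p$ at once. If $\rP$ merely has all moments, \eqref{eq:M} holds with $a=1/2$ and $b=4$ as soon as $\lambda_k\le2^{-k}\big(1+(\E\|X_1\|^{4k})^{1/(4k)}\big)^{-2}$.

\item[(b)] [Ranks] For large $n$, one can take $\rQ_n$ uniform on exactly $n$ distinct points. Let $k_n$ and the $m_{n,i}$, $i\ge2$, grow so slowly that $N_n\coloneqq\prod_{i\ge2}m_{n,i}=o(n)$. Put $m_{n,1}=\lfloor n/N_n\rfloor$, and complete $G_n$ with fewer than $N_n$ other points of $C_{k_n}$. The optimal assignment then gives ranks $R_{n,i}\in\partial\psi_n(X_i)$, and \eqref{eq:main} implies $\max_{i\le n}\|R_{n,i}-F(X_i)\|\to0$ a.s.

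\item[(c)] [Grids] Weak convergence of $\rQ_n$ alone is not enough. Suppose that a single point $u$ of $\supp(\rQ_n)$ has the largest first coordinate, as happens a.s.\ for an i.i.d.\ grid. For small $\epsilon>0$ and large $t$, $\partial\psi_n(t(e_1\pm\epsilon e_2))=\{u\}$. By \eqref{eq:ray}, the second coordinate of $F(t(e_1\pm\epsilon e_2))$ tends to $\pm\lambda_2$. The supremum in \eqref{eq:main} is then at least $\lambda_2$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:GC}}

Rescaling the cube, we assume $\rho_1=1$, so that $C$ lies in the unit ball. Let $\varphi_n\coloneqq\psi_n^*$. This function is polyhedral, and its domain is the convex hull of $\supp(\rQ_n)$, which is $C_{k_n}$. The grid $G_n$ divides $C_{k_n}$ into cells of diameter
\[
\eta_n=\Big(\sum_{i\le k_n}\frac{4\lambda_i^2}{(m_{n,i}-1)^2}\Big)^{1/2},
\]
and $\eta_n\to0$ by dominated convergence.

\begin{Lemma}\label{lem:chain}
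Under \eqref{eq:M}, there are a.s.\ finite random variables $\epsilon_j\downarrow0$, $j\ge1$, not depending on the choice of potentials, such that
\[
|\varphi_n(y)-\varphi_n(y')|\le\epsilon_j\qquad\text{whenever } y,y'\in C_{k_n},\quad\|y-y'\|\le2^{-j},\quad\eta_n\le2^{-j}.
\]
\end{Lemma}

\begin{proof}
Let $\ell_j=\max\{k:\rho_k>2^{-j}\}$, so that $\ell_j\uparrow\infty$. Put $q_j=b\ell_j$ and
\[
M_j=\sup_n\Big(\int\|x\|^{q_j}d\rP_n\Big)^{1/q_j},\qquad A_j=\kappa^{-1}2^{(j+1)/b}M_j,\qquad\epsilon_j=9\sum_{i\ge j}2^{-i}A_i .
\]
The maximal inequality for sample means gives $\Prob(M_j>t)\le t^{-q_j}\E\|X_1\|^{q_j}$. Integrating in $t$ and using \eqref{eq:M},
\[
\E M_j\le\frac{b}{b-1}\big(\E\|X_1\|^{q_j}\big)^{1/q_j}=O(\rho_{\ell_j}^{-a})=O(2^{aj}).
\]
Since $a+1/b<1$, we get $\E\epsilon_1<\infty$. Hence $\epsilon_j\downarrow0$ a.s.

For $v\in G_n$, let $g(v)$ be the least norm of a point $x$ with $(x,v)\in\supp(\gamma_n)$. Such an $x$ belongs to $\partial\varphi_n(v)$. Together with $\rQ_n\ge\kappa\rU_n$, this gives
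\begin{equation}\label{eq:haj}
\varphi_n(v)-\varphi_n(z)\le g(v)\|v-z\|\quad(z\in C_{k_n}),\qquad\int g^{q_j}\,d\rU_n\le\kappa^{-1}M_j^{q_j}.
\end{equation}
For $u\in G_n$, consider the boxes
\[
B_j(u)=\{v\in G_n:\ |\ip{v-u}{e_i}|\le2\lambda_i2^{-j}\text{ for all }i\le\ell_j\}.
\]
Since $\rho_{\ell_j+1}\le2^{-j}$, each $v\in B_j(u)$ satisfies $\|v-u\|^2\le8\cdot4^{-j}$, so $\|v-u\|\le3\cdot2^{-j}$. Among $m\ge2$ equally spaced points spanning $[-\lambda_i,\lambda_i]$, at least $\lfloor2^{-j}(m-1)\rfloor+1\ge2^{-j-1}m$ lie within $2\lambda_i2^{-j}$ of any given one. Therefore $\rU_n(B_j(u))\ge2^{-(j+1)\ell_j}$. By \eqref{eq:haj} and H\"older's inequality, the mean of $g$ over $B_j(u)$ is at most $A_j$.

Let $\alpha_j(u)$ be the mean of $\varphi_n$ over $B_j(u)$. Averaging the first inequality in \eqref{eq:haj} over $v\in B_{i+1}(u)$ and $z\in B_i(u)$ gives
\[
\alpha_{i+1}(u)-\alpha_i(u)\le9\cdot2^{-(i+1)}A_{i+1}.
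\]
For large $i$, $B_i(u)=\{u\}$. Hence $\varphi_n(u)\le\alpha_j(u)+\epsilon_{j+1}$.

Now take $y,y'$ as in the statement. By convexity, some vertex $u$ of a cell containing $y$ has $\varphi_n(u)\ge\varphi_n(y)$. Every point of $B_j(u)$ is within $5\cdot2^{-j}$ of $y'$, so \eqref{eq:haj} gives $\alpha_j(u)\le\varphi_n(y')+5\cdot2^{-j}A_j$. Altogether, $\varphi_n(y)-\varphi_n(y')\le\epsilon_j$. Exchanging $y$ and $y'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:GC}]
(i) Fix a sample path on which $\rP_n\to\rP$ weakly and $\epsilon_j\downarrow0$, and fix any empirical potentials. It suffices to show that every subsequence has a further subsequence along which \eqref{eq:main} holds. We do not relabel subsequences.

\emph{Step 1: a uniform limit on the cube.} Normalize $\varphi_n(0)=0$, and put $\tilde\varphi_n=\varphi_n\circ\pi_{k_n}$ on $C$. Each $\tilde\varphi_n$ is continuous. By Lemma~\ref{lem:chain}, the sequence is equicontinuous on the compact convex set $C$, and hence also bounded. By the Arzel\`a--Ascoli theorem, we may assume that
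\[
\delta_n\coloneqq\sup_C|\tilde\varphi_n-\bar\varphi|\longrightarrow0
\]
for a continuous $\bar\varphi:C\to\R$. Define
\[
\bar\psi(x)=\max_{y\in C}\{\ip{x}{y}-\bar\varphi(y)\},\qquad\Delta(x,y)=\bar\psi(x)+\bar\varphi(y)-\ip{x}{y}\ge0 .
\]
Since $\psi_n(x)=\max_{y\in C}\{\ip{\pi_{k_n}x}{y}-\tilde\varphi_n(y)\}$, the $1$-Lipschitz functions $\psi_n$ converge pointwise to $\bar\psi$. We may also assume that $\gamma_n$ converges weakly to a coupling $\gamma$ of $\rP$ and $\rQ$. On $\supp(\gamma_n)$ we have $\psi_n(x)+\tilde\varphi_n(y)=\ip{x}{y}$. In the limit, $\Delta=0$ on $\supp(\gamma)$.

\emph{Step 2: identification.} Let $\psi$ be a potential of $F$. The identity $\psi^*(F(x))=\ip{x}{F(x)}-\psi(x)$ shows that $\psi^*\in L^1(\rQ)$, because $\rP$ has a first moment. By Fenchel's inequality,
\[
\int\bar\psi\,d\rP+\int\bar\varphi\,d\rQ=\int\ip{x}{y}\,d\gamma\le\int\psi\,d\rP+\int\psi^*d\rQ=\int\ip{x}{F(x)}\,d\rP .
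\]
Thus $\int\Delta(x,F(x))\,d\rP\le0$. The integrand is continuous and nonnegative, and $\supp(\rP)=\cH$. Therefore
\begin{equation}\label{eq:contact}
\Delta(x,F(x))=0\quad\text{and}\quad F(x)\in\partial\bar\psi(x)\qquad\text{for every }x\in\cH .
\end{equation}

\emph{Step 3: near-maximizers are close to $F(x)$.} Let $\omega$ be the modulus of continuity of $F$. For $x,w\in\cH$ and $z\in C$, \eqref{eq:contact} gives
\[
\ip{x+w}{z}-\bar\varphi(z)\le\bar\psi(x+w)\le\bar\psi(x)+\ip{F(x+w)}{w},
\]
that is, $\ip{z-F(x+w)}{w}\le\Delta(x,z)$. Taking $w$ of length $r>0$ in the direction of $z-F(x)$ yields
\begin{equation}\label{eq:gap}
\|z-F(x)\|\le\omega(r)+\Delta(x,z)/r .
\end{equation}

\emph{Step 4: exchanging coordinates.} Let $x\in\cH$ be arbitrary, $y=F(x)$, and $y_n\in\partial\psi_n(x)\subseteq C_{k_n}$. Because $C$ is a product, the point
\[
z=y_n+(y-\pi_{k_n}y)
\]
belongs to $C$, and $\|z-y_n\|\le\rho_{k_n+1}$. Since $y_n$ maximizes $\ip{x}{\cdot}-\varphi_n$,
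\[
\ip{x}{z-y}=\ip{x}{y_n-\pi_{k_n}y}\ge\varphi_n(y_n)-\varphi_n(\pi_{k_n}y)=\tilde\varphi_n(z)-\tilde\varphi_n(y).
\]
Using $\Delta(x,y)=0$, we obtain
\[
\Delta(x,z)=\bar\varphi(z)-\bar\varphi(y)-\ip{x}{z-y}\le2\delta_n .
\]
By \eqref{eq:gap},
\[
\|y_n-F(x)\|\le\rho_{k_n+1}+\omega(r)+2\delta_n/r .
\]
The right-hand side depends neither on $x$ nor on $y_n$. Letting $n\to\infty$ and then $r\to0$ proves (i).

(ii) Choose $n$ for which the supremum in \eqref{eq:main} is at most $\epsilon$. The finitely many sets $Z_u=\{x:\psi_n(x)=\ip{x}{u}-b_n(u)\}$ cover $\cH$ and are cylinders over closed polyhedra of $\cH_{k_n}$. Disjoint nonempty polyhedra lie at positive distance from each other. There is thus $r>0$ such that $Z_u$ and $Z_v$ intersect whenever their distance is less than $r$. If $x\in Z_u$, $x'\in Z_v$ and $\|x-x'\|<r$, pick $x''\in Z_u\cap Z_v$. Consecutive terms of the list $F(x),u,F(x''),v,F(x')$ are within $\epsilon$ of each other, so $\|F(x)-F(x')\|\le4\epsilon$.

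The last assertion follows from (i), Lemma~\ref{lem:shift}(iii) and Theorem~\ref{thm:reg}(ii).
\end{proof}

\section{Obstructions to uniform consistency}

\subsection{Strictly convex references and heavy tails}

We return to a general reference $\rQ$ with bounded convex support $C$. Call $C$ \emph{strictly convex} if, for each $w\neq0$, the functional $\ip{w}{\cdot}$ has a unique maximizer $y_w$ on $C$. An \emph{estimator} is a Borel map $\cH^n\times\cH\to\cH$. Its value at $(X_1,\dots,X_n,x)$ is written $\hat F_n(x)$.

\begin{Theorem}\label{thm:no}
\begin{enumerate}
\item[(i)] Let $C$ be strictly convex, let $F$ be a distribution function of any law, and let $\hat\psi$ be a maximum of finitely many continuous affine functions. Then
\[
\sup_{x\in\cH}\ \sup_{y\in\partial\hat\psi(x)}\|y-F(x)\|\ge\tfrac14\diam(C).
\]
If $C$ is the closed unit ball, the supremum is at least $1$.
\item[(ii)] Suppose that $\rQ$ vanishes on affine hyperplanes. There is $c_0>0$, depending only on $\rQ$, with the following property. For every sequence of estimators, there is $\rP\in\Psh$, with distribution function $F$, such that under i.i.d.\ sampling from $\rP$,
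\[
\|\hat F_n-F\|_{L^\infty(\rP)}\ge c_0\qquad\text{for all $n$, almost surely.}
\]
\item[(iii)] If $\rQ$ is a cube measure and $0<q<\infty$, then (ii) holds with the additional requirement that $\int\|x\|^qd\rP<\infty$.
\end{enumerate}
\end{Theorem}

For (ii) and (iii), we place rare Gaussian clusters far from the origin. Each cluster is sent to a part of $C$ that has small mass but is wide in the direction $e_1$. Moving the cluster along $e_1$ then changes $F$ by a fixed amount, whereas a sample reveals the positions of only finitely many clusters.

\subsection{Two lemmas}

Let $G$ be a centered Gaussian vector in $\cH$ whose coordinates in $(e_i)$ are independent with variances $\sigma_i^2>0$, and let $\rN$ be its law. Translates of $\rN$ along $e_1$ are equivalent to $\rN$. For a probability measure $\nu$ on $C$, let $T_\nu$ be the monotone map from $\rN$ to $\nu$, and put
\[
\theta(\nu,L)=\E\ip{T_\nu(G+Le_1)}{e_1},\qquad L\in\R .
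\]

\begin{Lemma}\label{lem:theta}
For each $L$, the map $\nu\mapsto\theta(\nu,L)$ is weakly continuous. Moreover, for every $y\in\supp(\nu)$,
\[
\limsup_{L\to\infty}\theta(\nu,-L)\le\ip{y}{e_1}\le\liminf_{L\to\infty}\theta(\nu,L).
\]
\end{Lemma}

\begin{proof}
Let $\nu_n\to\nu$. For bounded continuous $f:\cH\to\cH$, (F2) gives $\E\|T_{\nu_n}(G)-f(G)\|\to\E\|T_\nu(G)-f(G)\|$. Approximating $T_\nu$ by such maps shows that $T_{\nu_n}\to T_\nu$ in $L^1(\rN)$. Convergence in probability carries over to the law of $G+Le_1$, and the first claim follows by boundedness. For the second, take expectations in \eqref{eq:ray} with $x=G$ and $w=\pm e_1$, choosing $x'$ with $T_\nu(x')$ close to $y$.
\end{proof}

\begin{Lemma}\label{lem:sandwich}
Let $A$ and $B$ be events, $\xi$ a real random variable, and $\eta\ge0$. Suppose that $\xi(\omega)\ge\xi(\omega')-\eta$ for all $\omega\in A\setminus B$ and $\omega'\in A^c\setminus B$. If $\Prob(\xi>\tau)=\Prob(A)$, then
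\[
\Prob(A\,\triangle\,\{\xi>\tau\})\le2\Prob(B)+2\Prob(|\xi-\tau|\le\eta).
\]
\end{Lemma}

\begin{proof}
The two set differences have equal probability, so it suffices to bound one of them. If $\xi\ge\tau-\eta$ on $A\setminus B$, then $A\setminus\{\xi>\tau\}\subseteq B\cup\{|\xi-\tau|\le\eta\}$. Otherwise $\xi<\tau$ on $A^c\setminus B$, and $\{\xi>\tau\}\setminus A\subseteq B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:no}}

\emph{Part (i).} Let $\epsilon$ be the supremum. As $\cH$ is infinite-dimensional, some $w\neq0$ is orthogonal to all slopes of $\hat\psi$. Then $\partial\hat\psi(x+tw)=\partial\hat\psi(x)$ for all $x$ and $t$. By \eqref{eq:ray}, every weak cluster point of $F(x+tw)$ as $t\to\infty$ maximizes $\ip{w}{\cdot}$ on $C$, and so equals $y_w$. Weak lower semicontinuity of the norm gives $\|y-y_w\|\le\epsilon$ for $y\in\partial\hat\psi(x)$. Hence $\|F(x)-y_w\|\le2\epsilon$ for all $x$. Since $F(\cH)$ is dense in $C$, the whole of $C$ lies within $2\epsilon$ of $y_w$. This gives the first bound. For the unit ball, $\|y_w\|=1$ and $-y_w\in C$, which gives the second.

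\medskip
\emph{A reduction for parts (ii) and (iii).} We shall choose points $z_j\in\cH$, numbers $L_j\ge0$, and a random index $J\ge0$ independent of $G$, with $p_j=\Prob(J=j)>0$. For a sequence of signs $s=(s_j)_{j\ge0}$, let $\rP_s$ be the law of
\[
X=z_J+s_JL_Je_1+G .
\]
It is shift-regular by Lemma~\ref{lem:shift}(ii). Let $F_s$ be its distribution function, $Y=F_s(X)\sim\rQ$, and $\nu_{s,j}$ the law of $Y$ given $J=j$. The map $g\mapsto F_s(z_j+s_jL_je_1+g)$ is a monotone map from $\rN$ to $\nu_{s,j}$. Writing $a_j(f)=\E\ip{f(z_j+G)}{e_1}$, we deduce from (F1) that
\begin{equation}\label{eq:aj}
a_j(F_s)=\theta(\nu_{s,j},-s_jL_j).
\end{equation}
We shall arrange that, for some $c_0>0$ and real numbers $t_j$,
\begin{equation}\label{eq:sep}
\liminf_{j\to\infty}\ s_j\big(t_j-a_j(F_s)\big)\ge c_0\qquad\text{for every }s .
\end{equation}

This is sufficient, by the following argument. Projecting onto $C$, we may assume that $\hat F_n$ takes values in $C$. Draw the $s_j$ as independent fair signs, and build the sample from independent copies $(J_i,G_i)$ of $(J,G)$. The variables $(J_i,G_i,s_{J_i})_{i\le n}$ determine $\hat F_n$. Given these variables, all but finitely many signs are still independent and fair. Almost surely, therefore, for every $n$,
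\[
s_j\big(t_j-a_j(\hat F_n)\big)\le0\qquad\text{for infinitely many }j .
\]
By Fubini's theorem, this holds a.s.\ for some fixed $s$. With \eqref{eq:sep}, it gives $\limsup_j|a_j(\hat F_n)-a_j(F_s)|\ge c_0$. The law of $z_j+G$ is absolutely continuous with respect to $\rP_s$, so $\|\hat F_n-F_s\|_{L^\infty(\rP_s)}\ge c_0$.

\medskip
\emph{Part (ii).} Since $\rQ$ vanishes on hyperplanes, there are $y_0,y_1\in C$ with $8c_0\coloneqq\ip{y_1-y_0}{e_1}>0$. We claim that for every $p\in(0,1)$ there is an open half-space $K=\{\ip{w}{\cdot}>\tau\}$ with $\rQ(K)=p$ such that the support of $\rQ(\cdot\mid K)$ contains two points whose first coordinates differ by $4c_0$.

The functions $\ip{w}{\cdot}$ with $w\perp y_0,y_1$ form an infinite-dimensional subspace of $L^\infty(\rQ)$. By Grothendieck's argument \citep[proof of Theorem~5.2]{Rudin}, a subspace on which $\|f\|_\infty\le M\|f\|_2$ has dimension at most $M^2$. We can thus find $w\perp y_0,y_1$ with $\sup_C\ip{w}{\cdot}=1$ and $16\int\ip{w}{y}^2d\rQ<p$. The law of $\ip{w}{Y}$ has no atoms, so $\tau$ can be chosen with $\rQ(K)=p$. By Chebyshev's inequality, $\tau<1/4$. Take $y^*\in C$ with $\ip{w}{y^*}>1/2$. The points $(y_0+y^*)/2$ and $(y_1+y^*)/2$ lie in $C\cap K$, which proves the claim.

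Set $z_0=0$, $L_0=0$ and $p_1=1/4$, and proceed by induction on $j\ge1$. Apply the claim to $p_j$, obtaining $K_j=\{\ip{w_j}{\cdot}>\tau_j\}$. Let $t_j$ be the average of the two first coordinates. By Lemma~\ref{lem:theta}, there are $L_j>0$ and $\delta_j\in(0,1)$ such that
\begin{equation}\label{eq:robust}
\theta(\nu,-L_j)<t_j-c_0\qquad\text{and}\qquad\theta(\nu,L_j)>t_j+c_0
\end{equation}
for every $\nu$ on $C$ within total variation distance $\delta_j$ of $\rQ(\cdot\mid K_j)$. Put $p_{j+1}=\delta_jp_j/100$. Choose $r_j,\eta_j>0$ so that $\Prob(\|G\|>r_j)$ and $\rQ(|\ip{w_j}{\cdot}-\tau_j|\le\eta_j)$ are both at most $\delta_jp_j/50$. Finally, put
\[
z_j=\frac{D_j\diam(C)}{\eta_j}\,w_j,\qquad D_j=L_j+2r_j+\max_{l<j}(\|z_l\|+L_l).
\]
When the induction is complete, set $p_0=1-\sum_{j\ge1}p_j>0$. Note that $\Prob(J>j)\le\delta_jp_j/50$.

Fix $s$ and $j\ge1$. Let $A=\{J=j\}$ and $B=\{J>j\}\cup\{\|G\|>r_j\}$. For $\omega\in A\setminus B$ and $\omega'\in A^c\setminus B$, we have $\|X(\omega)-X(\omega')-z_j\|\le D_j$. Monotonicity of $F_s$ then gives $\ip{w_j}{Y(\omega)-Y(\omega')}\ge-\eta_j$. By Lemma~\ref{lem:sandwich},
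\[
\Prob(\{J=j\}\,\triangle\,\{Y\in K_j\})<\delta_jp_j .
\]
Both events have probability $p_j$, so $\nu_{s,j}$ satisfies \eqref{eq:robust}. With \eqref{eq:aj}, this proves \eqref{eq:sep}.

\medskip
\emph{Part (iii).} Fix an integer $d>q+1$ and let $w=e_2+\dots+e_{d+1}$. Take
\[
z_j=2^jw,\qquad L_j=1,\qquad\Prob(J\ge j)=2^{-j(q+1)} .
\]
Every $\rP_s$ then has a finite $q$th moment. Let $D=\sum_{i=2}^{d+1}\lambda_i-\ip{w}{Y}\ge0$. For small $u>0$, $\Prob(D<u)=c_1u^d$ with a constant $c_1>0$. For large $j$, define $u_j$ by $c_1u_j^d=2^{-j(q+1)}$.

Apply Lemma~\ref{lem:sandwich} with $A=\{J\ge j\}$, $B=\{\|G\|>j\}$ and $\xi=-D$. For $\omega\in A\setminus B$ and $\omega'\in A^c\setminus B$, the difference $X(\omega)-X(\omega')$ is within $2j+2$ of $Mw$ for some $M\ge2^{j-1}$. By monotonicity, the hypothesis of the lemma holds with
\[
\eta=(2j+2)\,2^{1-j}\diam(C)=o(u_j),
\]
where we used $d>q+1$. By Fernique's theorem, $\Prob(B)=o(u_j^d)$. Hence $\Prob(\{J\ge j\}\,\triangle\,\{D<u_j\})=o(p_j)$. Combining this for $j$ and $j+1$,
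\[
\Prob(\{J=j\}\,\triangle\,\{u_{j+1}\le D<u_j\})=o(p_j).
\]
The coordinates of $Y$ with index outside $\{2,\dots,d+1\}$ are independent of $D$. Therefore $\nu_{s,j}$ converges weakly to the law $\nu_\infty$ under which those coordinates are independent and uniform, while the remaining ones equal $\lambda_i$.

By (F1), $T_{\nu_\infty}$ is the coordinatewise monotone rearrangement, since that map is the gradient of a convergent sum of convex functions of one coordinate each. Its first coordinate is $\lambda_1(2\Phi(\ip{x}{e_1}/\sigma_1)-1)$, with $\Phi$ the standard normal distribution function. Thus
\[
c_0\coloneqq\theta(\nu_\infty,1)=-\theta(\nu_\infty,-1)>0,
\]
and $c_0$ does not depend on $q$. Lemma~\ref{lem:theta} and \eqref{eq:aj} give \eqref{eq:sep} with $t_j=0$. \qed

\end{document}
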